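# A Short Proof that Whitney (a) Strata Detect the Algebraic Boundary of the Dual Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic boundary of the dual of a semi-algebraic convex body $K$ is a hypersurface. By a theorem of Dai, Li, Yang and Zhi, each of its components is dual to a variety occurring in the Whitney (a) stratification of the algebraic boundary of $K$. We give a short direct proof. One inequality shows that a supporting hyperplane is tangent to the stratum through its point of contact, and projective biduality does the rest. No hypothesis on extreme points is needed.

*Keywords:* algebraic boundary, dual variety, supporting hyperplane, Whitney's condition (a).

## 1. Introduction

Throughout, $K\subseteq\mathbb R^n$ is a compact convex semi-algebraic set with $0\in\operatorname{int}(K)$, and $K^\circ$ is its dual convex body. We write $\partial_aK$ for the Zariski closure of the boundary $\partial K$, and $\operatorname{Ex}_a(K)$ for the Zariski closure of the set $\operatorname{Ex}(K)$ of extreme points. The hypersurface $\partial_aK^\circ$ governs the optimal value of a linear function on $K$ [10].

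Ranestad and Sturmfels [8] used projective duality to describe the algebraic boundary of the convex hull of a smooth compact variety. Sinn [11] treated arbitrary $K$. By [11, Corollary 3.4], each component of $\operatorname{Ex}_a(K)$ dualizes to a component of $\partial_aK^\circ$, but $\partial_aK^\circ$ can have further components. In [11, Theorem 3.16], he located their duals among the components of the iterated singular loci of $\partial_aK$, assuming that the components of $\partial_aK$ are smooth along $\partial K$. Some such assumption is needed.

**Example 1.1** ([11, Example 3.20], [4, Example 1.1]). Sinn's perturbed teardrop is a convex body in $\mathbb R^3$ whose algebraic boundary is singular along a line and at two further points. The tip $p$ of the teardrop lies on the line, so $\{p\}$ is not a component of any iterated singular locus. Yet the normal cone at $p$ is three-dimensional, and the plane dual to $p$ is a component of $\partial_aK^\circ$.

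Whitney's condition (a) fails at $p$, which suggests the following.

**Question** ([11, Remark 3.17(b)], as posed in [4]). Does refining the iterated singular loci by condition (a) always reveal the dual of every component of $\partial_aK^\circ$?

Dai, Li, Yang and Zhi answered yes in [4, Theorem 4.2]. We prove their theorem in the following form, where a bar denotes projective closure and a star denotes the dual variety.

**Theorem 1.2** (Theorem 4.2). *Let $\partial_aK=F_0\supseteq F_1\supseteq\cdots$ be the Whitney (a) stratification of Definition 3.2. If $Z$ is an irreducible affine variety and $\overline Z^{\,*}$ is an irreducible component of $\overline{\partial_aK^\circ}$, then $Z$ is an irreducible component of some $F_i$.*

The statement in [4] also assumes that $Z\subseteq\operatorname{Ex}_a(K)$ and that $Z\cap\operatorname{Ex}(K)$ is dense in $Z$. Its proof adapts Sinn's. It first computes the span of the normal cone at a general point of $Z$ [4, Lemma 4.1] and then argues by contradiction. This takes Sinn's dimension formula for normal cones [11, Corollary 3.9], his result on central points of dual varieties [11, Corollary 3.14], generic Whitney regularity along $Z$, and a convergence lemma for points of contact [4, Lemma 2.10].

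Our proof uses none of these steps. We show that every supporting hyperplane of $K$ is tangent to a stratum (Lemma 4.1). Hence $\partial K^\circ$ is covered by finitely many dual varieties, and each component of its Zariski closure must be one of them. The variety $Z$ enters only at the end, through biduality. Beyond textbook facts, we quote only the biduality theorem and the existence of the stratification, both of which [4] also uses.

Lemma 4.1 has well-known relatives. The closest is the projection formula of Bolte, Daniilidis, Lewis and Shiota [2, Proposition 4] for subgradients of a function with Whitney stratified graph. Similarly, the conormal cycle of a set is carried by the conormal spaces of its Whitney strata (see [5]). In those results the strata lie inside the set under study, whereas a stratum of $\partial_aK$ of positive dimension may meet $K$ in a single point. We handle this with the classical monotonicity argument that recovers subgradients from limits of nearby gradients; compare [9, Theorem 25.6] and [3]. The idea of applying condition (a) to limits of supporting hyperplanes comes from [11] and [4].

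**Structure of the paper.** Section 2 collects the facts we need on duality and algebraic boundaries. Section 3 defines the stratification. Section 4 contains the proof, and Section 5 applies Lemma 4.1 to two examples.

## 2. Dual Varieties and Dual Convex Bodies

The material in this section is standard; see [1, 6, 9, 11].

In [4] the stratification is defined over $\mathbb R$ and computed over $\mathbb C$. To cover both cases, we fix $\mathbb F\in\{\mathbb R,\mathbb C\}$ and take affine varieties, Zariski closures, tangent spaces and kernels of linear forms in $\mathbb F^n$. We write $\operatorname{Reg}(Y)$ and $\operatorname{Sing}(Y)$ for the regular and singular loci of a variety $Y$. A regular point lies on exactly one irreducible component.

### 2.1. The Two Dualities

Let $\mathbb P^n$ be complex projective space. The *projective closure* $\overline Y\subseteq\mathbb P^n$ of a variety $Y\subseteq\mathbb F^n$ is the Zariski closure of its image under $x\mapsto(1:x)$. We have $Y=\overline Y\cap\mathbb F^n$, and passing to $\overline Y$ preserves irreducible components and their dimensions. A regular point $x$ of $Y$ is regular on $\overline Y$, with tangent space the complex span of $T_xY$.

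**Definition 2.1.** The *dual variety* $X^*\subseteq(\mathbb P^n)^*$ of a variety $X\subseteq\mathbb P^n$ is the Zariski closure of the set of hyperplanes tangent to $X$ at a regular point.

**Theorem 2.2** (Biduality [6, Chapter 1, §1]). *If $X\subsetneq\mathbb P^n$ is an irreducible variety, then $X^*$ is an irreducible proper subvariety of $(\mathbb P^n)^*$, and $(X^*)^*=X$.*

**Definition 2.3.** The *dual convex body* of $K$ is
$$K^\circ=\{l\in(\mathbb R^n)^*\mid \langle l,x\rangle\ge-1\text{ for all }x\in K\}.$$
We say that $l$ *supports $K$ at* $x\in\partial K$ if $l\in K^\circ$ and $\langle l,x\rangle=-1$. We identify $l$ with the point $(1:l)\in(\mathbb P^n)^*$, that is, with the hyperplane $\langle l,\cdot\rangle=-1$.

The set $K^\circ$ is again compact, convex and semi-algebraic, with $0$ in its interior. At every $x\in\partial K$ some $l$ supports $K$, and every $l\in\partial K^\circ$ supports $K$ at some $x$. Finally, the map
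$$(0,\infty)\times\partial K\longrightarrow\mathbb R^n\setminus\{0\},\qquad(\lambda,x)\longmapsto\lambda x \tag{1}$$
is a homeomorphism.

### 2.2. Regular Points of the Boundary

Put $M=\partial K\cap\operatorname{Reg}(\partial_aK)$. The next facts are known ([11, Corollary 2.8 and Proposition 2.12]; see also [7, Lemma 2.13]). We include a proof to keep the argument self-contained.

**Proposition 2.4.**

1. *Every irreducible component of $\partial_aK$ has dimension $n-1$.*
2. *$M$ is dense in $\partial K$ in the Euclidean topology.*
3. *If $l$ supports $K$ at $x\in M$, then $T_x\partial_aK=\ker l$.*

*Proof.* Radial projection is a semi-algebraic homeomorphism from $\partial K$ to the unit sphere. So every nonempty open subset of $\partial K$ has Zariski closure of dimension $n-1$ [1, Section 2.8]. Each component of $\partial_aK$ contains such a subset, namely the points of $\partial K$ on no other component. The set $\operatorname{Sing}(\partial_aK)$ has dimension less than $n-1$ and so contains none. This proves the first two claims.

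Near $x\in M$, the real points of $\partial_aK$ form a smooth $(n-1)$-manifold $N$. By invariance of domain, the topological $(n-1)$-manifold $\partial K$ contains a neighbourhood of $x$ in $N$. Thus $l|_N$ has a local minimum at $x$. Hence $l$ vanishes on $T_xN$, which spans the hyperplane $T_x\partial_aK$. ∎

## 3. The Whitney (a) Stratification

We recall Whitney's condition [12] and the stratification used in [4, Definition 3.3].

**Definition 3.1.** Let $X,Y\subseteq\mathbb F^n$ be smooth. The pair $(X,Y)$ satisfies *condition (a)* at $y\in Y$ if $T_yY\subseteq T$ whenever $x_k\in X$, $x_k\to y$ and $T_{x_k}X\to T$. We write $S(X,Y)$ for the set of points of $Y$ at which this fails.

**Definition 3.2.** The *Whitney (a) stratification* of a variety $F_0\subseteq\mathbb F^n$ is given by $F_1=\operatorname{Sing}(F_0)$ and
$$F_i=\operatorname{Sing}(F_{i-1})\cup\bigcup_{j=0}^{i-2}S\bigl(F_j\setminus F_{j+1},\operatorname{Reg}(F_{i-1})\bigr)\qquad(i\ge2).$$
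As in [4, Section 3], each set $S(\cdot,\cdot)$ is replaced by its Zariski closure, so that the $F_i$ are varieties. Remark 4.4 treats strata that are only semi-algebraic.

If $X$ and $Y\neq\varnothing$ are disjoint, smooth and Zariski locally closed, then the Zariski closure of $S(X,Y)$ has dimension less than $\dim Y$. This is Whitney's theorem ([12, Section 19]; see [1, Section 9.7] for the real case). It ensures that $F_i=\varnothing$ for large $i$.

We use only the following consequence of the definition.

> **(W)** Every $x\in F_0$ is a regular point of an irreducible component $Y$ of some $F_i$ such that $(\operatorname{Reg}(F_0),\operatorname{Reg}(Y))$ satisfies condition (a) at $x$.

Indeed, choose $i$ with $x\in F_i\setminus F_{i+1}$. Then $x$ is regular on $F_i$, and we let $Y$ be the component through $x$. For $i\ge1$, condition (a) holds because of the term $j=0$ in $F_{i+1}$. For $i=0$, it holds by continuity of the tangent spaces of $\operatorname{Reg}(F_0)$.

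## 4. Stratifying the Algebraic Boundary of a Convex Body

To test a supporting hyperplane at $x$ on a vector $v$, we compare it with the supporting hyperplanes at regular points reached by moving from $x$ in the direction $v$.

**Lemma 4.1.** *Suppose that $l$ supports $K$ at $x$. Let $Y\subseteq\mathbb F^n$ be smooth with $x\in Y$, and suppose that $(\operatorname{Reg}(\partial_aK),Y)$ satisfies condition (a) at $x$. Then $\langle l,T_xY\rangle=0$.*

*Proof.* Let $w\in T_xY$ and $v=\operatorname{Re}w$, so that $v=w$ if $\mathbb F=\mathbb R$. By Proposition 2.4(2), the positive multiples of points of $M$ are dense in $\mathbb R^n$. We can therefore choose $v_k\to v$ such that
$$x+\tfrac1k v_k=\lambda_kx_k\qquad\text{with }\lambda_k>0,\ x_k\in M.$$
Then $x_k\to x$, since (1) is a homeomorphism. Let $l_k$ support $K$ at $x_k$. By Definition 2.3,
$$\langle l-l_k,x_k\rangle\ \ge\ 0\ \ge\ \langle l-l_k,x\rangle .$$
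As $v_k=k(\lambda_kx_k-x)$, it follows that
$$\langle l,v_k\rangle\ \ge\ \langle l_k,v_k\rangle. \tag{2}$$

Since $K^\circ$ is compact, we may pass to a subsequence with $l_k\to m$. Here $m\ne0$, because $\langle m,x\rangle=-1$. By Proposition 2.4(3),
$$T_{x_k}\partial_aK=\ker l_k\longrightarrow\ker m,$$
so condition (a) gives $\langle m,w\rangle=0$ and hence $\langle m,v\rangle=0$. In the limit, (2) becomes $\operatorname{Re}\langle l,w\rangle\ge0$. This holds for every $w$ in the vector space $T_xY$, so $l$ vanishes there. ∎

**Theorem 4.2.** *Let $\partial_aK=F_0\supseteq F_1\supseteq\cdots$ be the Whitney (a) stratification, and let $\mathcal Y$ be the finite set of all irreducible components of the $F_i$. Then every irreducible component of $\overline{\partial_aK^\circ}$ equals $\overline Y^{\,*}$ for some $Y\in\mathcal Y$. If $Z$ is an irreducible affine variety and $\overline Z^{\,*}$ is such a component, then $Z\in\mathcal Y$.*

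*Proof.* Each $l\in\partial K^\circ$ supports $K$ at some $x\in\partial K$. Take $Y\in\mathcal Y$ as in (W) for this $x$. By Lemma 4.1, the hyperplane $l$ is tangent to $Y$ at the regular point $x$, so $l\in\overline Y^{\,*}$. Taking Zariski closures gives
$$\overline{\partial_aK^\circ}\ \subseteq\ \bigcup_{Y\in\mathcal Y}\overline Y^{\,*}.$$

An irreducible component $H$ of the left side therefore lies in some $\overline Y^{\,*}$. By Proposition 2.4(1), applied to $K^\circ$, it is a hypersurface. Since $\overline Y^{\,*}$ is an irreducible proper subvariety, $H=\overline Y^{\,*}$. If also $H=\overline Z^{\,*}$, then biduality gives $\overline Z=H^*=\overline Y$, and so $Z=Y$. ∎

The proof is complete. The two remarks below concern its relation to [4] and its scope.

**Remark 4.3.** In Lemma 4.1 the points $x_k\to x$ are chosen first and the hyperplanes second. The proof in [4] takes the opposite order and relies on [4, Lemma 2.10] to deduce $x_k\to x$ from $l_k\to l$ when $x$ and $l$ are extreme. That deduction needs a further hypothesis. For a counterexample, take $K=[-1,1]^2$, $l_k=l=(0,1)$, $x=(1,-1)$ and $x_k=(-1,-1)$. The issue does not arise in our order of choices.

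**Remark 4.4.** Only (W) was used, so the terms with $j\ge1$ in Definition 3.2 can be omitted.

The theorem also holds for any finite Whitney (a) stratification of $\partial_aK\cap\mathbb R^n$ by semi-algebraic manifolds, with $\mathcal Y$ the set of components of the Zariski closures of the strata. This covers the real stratification obtained without closing the sets $S(\cdot,\cdot)$.

To see this, let $l$ support $K$ at a point $x$ of a stratum $\Sigma$, and let $V$ be the Zariski closure of $\Sigma$. In the proof of Lemma 4.1, choose the $x_k$ in the dense subset of $M$ lying on $(n-1)$-dimensional strata, and pass to a subsequence in one stratum. The proof then shows that $l$ is tangent to $\Sigma$ at $x$. The set $\Sigma\cap\operatorname{Reg}(V)$ is dense in $\Sigma$, and $\Sigma$ and $V$ have the same tangent spaces along it. So $l$ is a limit of hyperplanes tangent to $V$ at regular points, and $l\in\overline Y^{\,*}$ for a component $Y$ of $V$. The rest of the proof is unchanged.

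## 5. Examples

Lemma 4.1 also detects failures of condition (a) without computation: the condition fails wherever a supporting hyperplane is transverse to $\operatorname{Reg}(F_i)$ at a point of contact.

### 5.1. Cone over a Nodal Cubic

**Example 5.1.** The plane region $D=\{(x,y)\mid 0\le x\le1,\ |y|\le x\sqrt{1-x}\}$ is convex, since $x\sqrt{1-x}$ is concave on $[0,1]$. Let $K$ be the convex hull of $p=(0,0,0)$ and $D\times\{1\}$. We keep these coordinates and form $K^\circ$ with respect to any interior point. With $f=x^3+(y^2-x^2)z$, we have
$$F_0=\mathbf V(f)\cup\mathbf V(z-1),\qquad F_1=\mathbf V(x,y)\cup\mathbf V(f,z-1),\qquad\operatorname{Sing}(F_1)=\{(0,0,1)\}.$$
Thus $\{p\}$ is not a component of any iterated singular locus.

All planes $ax+by+z=0$ with $|a|+|b|\le1$ support $K$ at $p$, so the plane dual to $p$ is a component of $\partial_aK^\circ$. The supporting plane $z=0$ is transverse to the line $\mathbf V(x,y)$. By Lemma 4.1, the point $p$ belongs to the finite set $F_2$, as Theorem 4.2 predicts.

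### 5.2. Sinn's Teardrop

**Example 5.2.** In Example 1.1, the variety $F_1$ is a line near the tip $p$. The normal cone at $p$ is three-dimensional, so some supporting plane at $p$ is transverse to this line. Lemma 4.1 gives $p\in F_2$, in agreement with the machine computation in [4, Example 6.2].
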